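\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\fro}{\mathrm{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Ts}{\Theta_\star}
\newcommand{\Th}{\widehat{\Theta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Nuclear-norm regression with non-isotropic inputs:\\
a short proof of a corrected error bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
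Choosing measurements for low-rank regression calls for an error bound that
depends on the measurements chosen. The main theorem of Wagenmaker et al.\ (2024)
states such a bound for nuclear-norm constrained least squares, in terms of the
trace of the inverse design on the tangent space. We do not prove that theorem as
printed, because it is false: we give counterexamples in every rank, with
injective measurements. We instead prove a corrected version by a short argument,
which tests the optimality of the estimator against one explicit feasible matrix.
Under identifiability and a signal-strength condition, the printed bound holds
after multiplication by $\max\{1,\chi/4\}$, where $\chi$ is an explicit function
of the design. For $\chi\le4$ this is the original inequality, with the original
constants and probability. Neither hypothesis can be deleted, and the linear
dependence on $\chi$ cannot be improved.
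\end{abstract}

\section{Introduction}

An experimenter who wants to estimate a low-rank matrix can often decide which
linear measurements to take. Wagenmaker et al.~\cite{W} study this problem in
order to design photostimulation patterns for neural populations. Their Theorem~1
asserts that the error of nuclear-norm constrained least squares is governed by
the trace of the inverse design on the tangent space of the unknown matrix. Its
proof localizes the error to spheres and uses four lemmas. The last of these
produces the trace through a dyadic decomposition of the spectrum and a union
bound over the blocks.

There is a more direct reason for the trace to appear: it is the mean squared
error of ordinary least squares on the tangent space. That oracle estimate need
not satisfy the nuclear-norm constraint. If the signal is strong enough, however,
it becomes feasible once \emph{one coordinate of the noise is replaced by a
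negative constant}. The first-order optimality condition then keeps the constrained
estimator close to it. This gives a proof with two short deterministic lemmas and
three Gaussian tail bounds, and with no localization or spectral decomposition.

The resulting statement differs from the printed one, and it has to. We state the
corrected bound in Section~\ref{sec:main}, and show in Section~\ref{sec:counter}
that the printed bound is false and that each of our changes is needed. All proofs
are complete and use no result of~\cite{W}.

\section{Related Work}

\textbf{Design-Dependent Bounds.}
The closest work is~\cite{W}, from which we take the setting, the form of the
bound, the separate treatment of tangent and normal noise, and the use of the
angle parameter $\mu$. The trace in question is the Cram\'er--Rao bound of Tang
and Nehorai~\cite{TN}. The design criterion derived in~\cite{W} has since been
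benchmarked in~\cite{M}. We know of no other proof of the theorem, and of no
earlier correction.

\textbf{Nuclear Norm Geometry.}
The cone inequality \eqref{eq:cone} is standard~\cite{RFP,NRWY}, and is the valid
first half of \cite[Lemma~A.1]{W}. Bounding the nuclear norm through a
factorization, as in our Lemma~\ref{lem:curv}, is also standard~\cite{RFP}. We
bound the normal noise by the usual comparison argument for the norm of a
Gaussian matrix~\cite[Section~7.3]{V}.

\textbf{Comparison with an Oracle.}
Least squares on a known subspace is a familiar benchmark for low-rank
recovery~\cite{CP}. Analyzing a convex estimator through a surrogate on the true
support or tangent space is the idea behind the primal--dual witness
method~\cite{Wa} and the certificates of Zhang and Zhang~\cite{ZZ}. We follow this
idea, with a surrogate that is explicit and only has to be feasible.

\section{Preliminaries}\label{sec:prelim}

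\paragraph{Observation Model.}
Let $\Ts=U\Sigma V^\top\in\R^{d_1\times d_2}$ be the skinny SVD of a matrix of
rank $r\ge1$, with smallest nonzero singular value $\sigma_r$. Fixed inputs
$\varphi_1,\dots,\varphi_N$ define the linear map
$\Phi M=(\ip{\varphi_n}{M})_{n\le N}$. We observe $z=\Phi\Ts+\eta$ with
$\eta\sim\mathcal N(0,I_N)$, and take any
\[
\Th\in\argmin_{\Theta\in\cK}\|\Phi\Theta-z\|_2^2,
\qquad \cK:=\{\Theta:\|\Theta\|_*\le\|\Ts\|_*\}.
\]
The error is $\Delta:=\Th-\Ts$. Throughout, $\delta\in(0,1/2)$.

\paragraph{Notation.}
The Frobenius, operator and nuclear norms are $\|\cdot\|_\fro$, $\|\cdot\|_\op$
and $\|\cdot\|_*$, and $\dagger$ is the pseudo-inverse. Put
$P_\perp M=(I-UU^\top)M(I-VV^\top)$ and $P_\parallel=I-P_\perp$. The tangent space
$T$ is the range of $P_\parallel$. It has dimension $p=r(d_1+d_2-r)$ and contains
$E:=UV^\top$. Define
\begin{gather*}
A:=\Phi P_\parallel,\qquad B:=\Phi P_\perp,\qquad G:=(A^*A)^\dagger,\qquad
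\mu:=\|(A^*)^\dagger A^*BB^\dagger\|_\op,\\
g:=\|G\|_\op,\qquad b:=\|B\|_\op=\|P_\perp(\Phi^*\Phi)^{1/2}\|_\op,\qquad
R:=bg\Big(\sqrt{d_1}+\sqrt{d_2}+\sqrt{2\log\tfrac1\delta}\Big).
\end{gather*}
The operators $\Pi:=(A^*)^\dagger A^*=AA^\dagger$ and $BB^\dagger$ project
orthogonally onto the ranges of $A$ and $B$. Thus $\mu$ is the cosine of the
smallest angle between these ranges.

\paragraph{The Printed Bound.}
In this notation, \cite[Theorem~1]{W} asserts that, for every design, with
probability at least $1-2\delta$,
\begin{equation}\label{eq:printed}
\|\Delta\|_\fro\le\frac{4}{1-\mu}\sqrt{\tr G+2g\log\tfrac{d_1d_2}{\delta}}+4R.
\end{equation}

\section{Error of the Constrained Estimator}\label{sec:main}

\subsection{The Corrected Bound}

The quantity missing from \eqref{eq:printed} is the variance of the oracle
estimate along $E$, which is the gradient of the nuclear norm within $T$. We set
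\[
\gamma:=\sqrt{\ip{E}{GE}},\qquad
\chi:=\frac{1+\gamma^2/g}{1-\mu^2}\le\frac{r+1}{1-\mu^2},\qquad
\rho:=\sqrt{\tr G+2g\log\tfrac2\delta}.
\]

\begin{theorem}\label{thm:main}
Suppose that $\Phi$ is injective on $T$ and that $\mu<1$.
\begin{enumerate}
\item[(a)] If
\begin{equation}\label{eq:signal}
\gamma\sigma_r\ge17\rho\sqrt{\chi g},
\end{equation}
then with probability at least $1-2\delta$,
\[
\|\Delta\|_\fro\le(2+\sqrt\chi)\,\rho+\chi R.
\]
\item[(b)] For any $\sigma_r$, with probability at least $1-2\delta$,
\[
\|\Delta\|_\fro\le\sqrt{\chi g}\Big(\sqrt p+\sqrt{2\log\tfrac1\delta}\Big)+\chi R.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:proof}. Assuming $\mu<1$ costs nothing, as
\eqref{eq:printed} is vacuous otherwise. Condition \eqref{eq:signal} is a
requirement on the sample size: repeating a design $k$ times divides its left
side by $\sqrt k$ and its right side by $k$.

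\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:main}, let $d_1d_2\ge2$, and assume either
\eqref{eq:signal} or $pg\le3\tr G$. Then, with probability at least $1-2\delta$,
\eqref{eq:printed} holds with its right side multiplied by $\max\{1,\chi/4\}$.
In particular, it holds as printed if $\chi\le4$.
\end{corollary}

\begin{proof}
If $pg\le3\tr G$, Cauchy--Schwarz bounds the first term in (b) by
$2\sqrt\chi\,\rho$. Each of $2+\sqrt\chi$, $2\sqrt\chi$ and $\chi$ is at most
$\max\{4,\chi\}$.
\end{proof}

For example, $\chi\le4$ whenever $r=1$ and $\mu^2\le1/2$, or $r\le3$ and $\mu=0$.

\subsection{Consequences for Input Design}\label{sec:design}

In the application of~\cite{W}, each input $u_n\in\R^{d_2}$ returns a noisy copy of
$\Ts u_n$. Then $\Phi^*\Phi M=M\Sigma_N$, where $\Sigma_N=\sum_nu_nu_n^\top$. Their
algorithm aims to spend half of its inputs on the span of $V$ and half
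isotropically. For unit inputs and known $V$, the idealized design is
\[
\Sigma_N=\tfrac N2\big(VV^\top/r+I/d_2\big).
\]
Let $r<d_2$. Here $\Phi^*\Phi$ commutes with $P_\perp$, so $\mu=0$. Also $g=2d_2/N$
and $\gamma^2\le2r^2/N$, so $\chi\le1+r^2/d_2$. Corollary~\ref{cor:main} therefore
gives \eqref{eq:printed} unchanged for this design when $r^2\le3d_2$ and $N$ is
large enough for \eqref{eq:signal}.

\section{Counterexamples to the Printed Bound}\label{sec:counter}

Corollary~\ref{cor:main} adds three things to the printed statement: injectivity
on $T$, a condition such as \eqref{eq:signal}, and a factor depending on $\chi$.
The need for the first is simple. With the single input $\varphi_1=I_2$, the
matrices $\diag(\sigma,2\sigma)$ and $\diag(2\sigma,\sigma)$ give the same data and
the same $\cK$, while the right side of \eqref{eq:printed} does not depend on
$\sigma$. One may regard this hypothesis as implicit in~\cite{W}.

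The other two changes are needed even when $\Phi$ is bijective. In both examples
below, moving in one weakly measured direction lowers the nuclear norm. The
estimator moves far in that direction and spends the saving on fitting noise in
many other entries. The proofs are in Appendix~\ref{app:counter}.

\subsection{The Trace Term Requires a Signal Condition}

\begin{proposition}\label{prop:trace}
Let $m\to\infty$, and let $1\le\beta\le\sqrt m/10$ and $\sigma\ge6\beta$, both
possibly depending on $m$. For $\Ts=\sigma[\,I_2\ \ 0\,]\in\R^{2\times(m+2)}$ there
is a bijective $\Phi$ with
\[
\mu=R=0,\qquad \tr G\le5,\qquad \chi\le2,\qquad \gamma\sigma_r\ge2/\beta,
\]
for which $\|\Delta\|_\fro\ge\beta/8-1$ with probability tending to one.
\end{proposition}

Take $\delta=1/4$ and $\beta=\sqrt m/10$. The error is at least $\sqrt m/80-1$,
while the right side of \eqref{eq:printed} is $O(\sqrt{\log m})$. So
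\eqref{eq:printed} is false, and no factor depending only on $r$, $\mu$ and $\chi$
repairs it. The same example attains Theorem~\ref{thm:main}(b) up to a constant.
Taking $\beta$ to be a large constant instead shows that
Theorem~\ref{thm:main}(a) fails if $17$ is replaced by a sufficiently small
positive number.

\subsection{The Second Term Requires an Extra Factor}

\begin{proposition}\label{prop:factor}
Fix $r\ge1$, $\beta\ge1$ and $\delta$, and let $m\to\infty$. There are
$\Ts\in\R^{(r+1)\times(r+1+m)}$ of rank $r$ and a bijective $\Phi$ such that, for
large $m$, \eqref{eq:signal} holds and $\chi=(r+1)(1+256\beta^2)$, and such that
with probability tending to one, $\|\Delta\|_\fro$ is at least $r\beta/25$ times
the right side of \eqref{eq:printed}.
\end{proposition}

With $\beta>25$, this refutes \eqref{eq:printed} in every rank, even for strong
signals. With $\beta=1$ and $r$ large, it shows that the factor in
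Corollary~\ref{cor:main} must grow linearly in $\chi$.

These failures can be traced to three steps in~\cite{W}. Lemma~A.1 there bounds
$-\ip{E}{\Delta}$ by $\|P_\parallel\Delta\|_\fro$, although $\|E\|_\fro=\sqrt r$.
The proof of Lemma~A.4 uses a lower bound on $\|P_\parallel\Delta\|_\fro$ as if it
held in each dyadic block. Finally, Lemma~A.4 has the factor $(1-\mu)^{-1}$ on both
terms, while the theorem keeps it on only one.

\section{Discussion}

A single feasible comparison point explains the trace bound, and the cost of
making it feasible explains when the bound is valid. Our counterexamples do not
bear on the experiments of~\cite{W}, and Section~\ref{sec:design} confirms the
printed bound for an idealized form of their design. Our result has three
limitations. First, the factor $\chi$ is sharp in the worst case but not for every
design. For isotropic inputs it loses $\sqrt r$ against the usual rate, because we
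bound $\|P_\perp\Delta\|_\fro$ by $\|P_\perp\Delta\|_*$. Second, like
\eqref{eq:printed}, our bound says nothing when $\mu=1$. Third, the inputs are
fixed, so inputs chosen from earlier observations need a further argument.

\begin{thebibliography}{99}
\bibitem{W} A.~Wagenmaker, L.~Mi, M.~Rozsa, M.~S.~Bull, K.~Svoboda, K.~Daie,
M.~D.~Golub, and K.~Jamieson. Active learning of neural population dynamics using
two-photon holographic optogenetics. \emph{NeurIPS} 37, 2024. arXiv:2412.02529.
\bibitem{TN} G.~Tang and A.~Nehorai. Lower bounds on the mean-squared error of
low-rank matrix reconstruction. \emph{IEEE Trans.\ Signal Process.} 59, 2011.
\bibitem{M} M.~M\"uller, M.~H.~Hennig, L.~Bashford, and N.~Kudryashova.
Benchmarking geometric assumptions in active learning for non-normal neural
dynamics. arXiv:2611.41063, 2026.
\bibitem{RFP} B.~Recht, M.~Fazel, and P.~A.~Parrilo. Guaranteed minimum-rank
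solutions of linear matrix equations via nuclear norm minimization.
\emph{SIAM Review} 52, 2010.
\bibitem{NRWY} S.~Negahban, P.~Ravikumar, M.~J.~Wainwright, and B.~Yu. A unified
framework for high-dimensional analysis of $M$-estimators with decomposable
regularizers. \emph{Statistical Science} 27, 2012.
\bibitem{V} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge
University Press, 2018.
\bibitem{CP} E.~J.~Cand\`es and Y.~Plan. Tight oracle bounds for low-rank matrix
recovery from a minimal number of random measurements. arXiv:1001.0339, 2010.
\bibitem{Wa} M.~J.~Wainwright. Sharp thresholds for high-dimensional and noisy
sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso).
\emph{IEEE Trans.\ Inform.\ Theory} 55, 2009.
\bibitem{ZZ} C.-H.~Zhang and T.~Zhang. A general framework of dual certificate
analysis for structured sparse recovery problems. arXiv:1201.3302, 2012.
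\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration
Inequalities}. Oxford University Press, 2013.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Write $\omega=(1-\mu^2)^{-1/2}\ge1$ and $\nu=\chi g=\omega^2(g+\gamma^2)$.
Injectivity on $T$ gives $A^\dagger A=P_\parallel$ and $\gamma>0$. Since
$A^\dagger(A^\dagger)^*=G$, we have $\|A^\dagger\|_\op=\sqrt g$, and
$e:=(A^\dagger)^*E/\gamma$ is a unit vector in the range of $A$. For every matrix
$H$,
\begin{equation}\label{eq:basic}
\|P_\parallel H\|_\fro\le\sqrt g\,\|AH\|_2,\qquad
\ip EH=\gamma\ip{e}{AH},\qquad
\|AH\|_2\le\omega\|\Phi H\|_2.
\end{equation}
The first two follow from $P_\parallel H=A^\dagger AH$, and the third from
\[
\|\Phi H\|_2^2\ge\|AH\|_2^2-2\mu\|AH\|_2\|BH\|_2+\|BH\|_2^2\ge(1-\mu^2)\|AH\|_2^2.
\]
We first compare the estimator with an arbitrary feasible point of $\Ts+T$. Let
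$\lambda:=\|B^*(I-\Pi)\eta\|_\op$.

\begin{lemma}\label{lem:compare}
Let $X\in T$ satisfy $\Ts+X\in\cK$ and $\ip EX=-\gamma\theta$ with $\theta\ge0$.
Put $\kappa=\|\Pi\eta-\Phi X\|_2$. Then
\[
\|\Delta\|_\fro\le\|X\|_\fro+\sqrt\nu\,(\kappa+2\theta)+\nu\lambda.
\]
\end{lemma}

\begin{proof}
Let $H=\Delta-X$ and $s=\|\Phi H\|_2$, and note that $P_\perp H=P_\perp\Delta$. Let
$W=U'V'^\top$, where $U'\Sigma'V'^\top$ is the skinny SVD of $P_\perp\Delta$. Then
$\|E+W\|_\op\le1$, so
$\|\Ts\|_*\ge\ip{E+W}{\Th}=\|\Ts\|_*+\ip E\Delta+\|P_\perp\Delta\|_*$.
With \eqref{eq:basic}, this gives
\begin{equation}\label{eq:cone}
\|P_\perp H\|_*\le-\ip E\Delta=\gamma\theta-\ip EH\le\omega\gamma(s+\theta).
\end{equation}
Also $\|P_\parallel H\|_\fro\le\omega\sqrt g\,s$, and hence
$\|H\|_\fro\le\sqrt\nu\,(s+\theta)$.

Optimality of $\Th$ on the convex set $\cK$, tested against $\Ts+X$, says that
$\ip{\eta-\Phi\Delta}{\Phi H}\ge0$. Since $(I-\Pi)A=0$, we obtain
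\[
s^2\le\ip{\Pi\eta-\Phi X}{\Phi H}+\ip{(I-\Pi)\eta}{BH}
\le\kappa s+\lambda\|P_\perp H\|_*\le(\kappa+\lambda\sqrt\nu)(s+\theta).
\]
As $s^2\ge(s-\theta)(s+\theta)$, it follows that
$s\le\theta+\kappa+\lambda\sqrt\nu$. Substitute this into
$\|\Delta\|_\fro\le\|X\|_\fro+\sqrt\nu\,(s+\theta)$.
\end{proof}

The second lemma supplies feasible points.

\begin{lemma}\label{lem:curv}
For every $X\in T$, we have
$\|\Ts+X\|_*\le\|\Ts\|_*+\ip EX+\|X\|_\fro^2/\sigma_r$.
\end{lemma}

\begin{proof}
Write $X=UC^\top+DV^\top$ with $U^\top D=0$. Then
$\|X\|_\fro^2=\|C\|_\fro^2+\|D\|_\fro^2$, $\ip EX=\ip VC$, and
\[
\Ts+X=(U\Sigma^{1/2}+D\Sigma^{-1/2})(V\Sigma^{1/2}+C\Sigma^{-1/2})^\top
-(D\Sigma^{-1/2})(C\Sigma^{-1/2})^\top.
\]
Apply $\|Y_1Y_2^\top\|_*\le\frac12(\|Y_1\|_\fro^2+\|Y_2\|_\fro^2)$ to both products.
The two bounds sum to
$\tr\Sigma+\ip VC+\|C\Sigma^{-1/2}\|_\fro^2+\|D\Sigma^{-1/2}\|_\fro^2$.
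\end{proof}

\paragraph{The Noise.}
We use two textbook facts. An $L$-Lipschitz function of $\eta$ exceeds its mean by
more than $L\sqrt{2t}$ with probability at most $\exp(-t)$
\cite[Theorem~5.6]{BLM}. If two centered Gaussian processes satisfy
$\Exp(Y_i-Y_j)^2\le\Exp(Y'_i-Y'_j)^2$ for all $i,j$, then
$\Exp\sup Y_i\le\Exp\sup Y'_i$ (Sudakov--Fernique, \cite[Theorem~7.2.11]{V}).

Now $\lambda$ is the supremum of $\ip{\eta}{(I-\Pi)B(uv^\top)}$ over unit vectors
$u,v$. For unit vectors,
\[
\|u-u'\|_2^2+\|v-v'\|_2^2-\|uv^\top-u'v'^\top\|_\fro^2
=2(1-\ip u{u'})(1-\ip v{v'})\ge0.
\]
Comparison with $b\ip{\xi_1}{u}+b\ip{\xi_2}{v}$, for independent standard Gaussian
vectors $\xi_1,\xi_2$, thus gives $\Exp\lambda\le b(\sqrt{d_1}+\sqrt{d_2})$. Since
$\lambda$ is $b$-Lipschitz in $\eta$, with probability at least $1-\delta$,
\begin{equation}\label{eq:lambda}
\nu\lambda\le\chi R.
\end{equation}

\paragraph{Proof of (a).}
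Let $\zeta=\ip e\eta$ and $\theta=\rho/(7\sqrt\nu)$. In the oracle error
$A^\dagger\eta$, replace the noise coordinate $\zeta$ by $-\theta$:
\[
X:=A^\dagger(\eta-\zeta e-\theta e).
\]
Then $X\in T$, $\ip EX=-\gamma\theta$ and $\kappa=|\zeta+\theta|$. The function
$\|A^\dagger(\eta-\zeta e)\|_\fro$ is $\sqrt g$-Lipschitz in $\eta$ and has second
moment at most $\tr G$. Moreover, the standard normal $\zeta$ satisfies
$\mathbb P(|\zeta|>\sqrt{2t})\le\exp(-t)$. Taking $t=\log(2/\delta)$ in both tail
bounds, we have with probability at least $1-\delta$ that
\[
\|X\|_\fro\le\sqrt{\tr G}+\sqrt{2gt}+\sqrt g\,\theta\le(\sqrt2+\tfrac17)\rho
\qquad\text{and}\qquad \sqrt g\,|\zeta|\le\rho.
\]
On this event, \eqref{eq:signal} gives
$\|X\|_\fro^2\le\frac{17}7\rho^2\le\gamma\theta\sigma_r$, so $\Ts+X\in\cK$ by
Lemma~\ref{lem:curv}. If \eqref{eq:lambda} also holds, Lemma~\ref{lem:compare}
yields
\[
\|\Delta\|_\fro\le(\sqrt2+\tfrac17)\rho+\sqrt\chi\,\rho+\tfrac37\rho+\chi R
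\le(2+\sqrt\chi)\rho+\chi R.
\]

\paragraph{Proof of (b).}
Use Lemma~\ref{lem:compare} with $X=0$ and $\theta=0$. With probability at least
$1-\delta$ we have $\kappa=\|\Pi\eta\|_2\le\sqrt p+\sqrt{2\log(1/\delta)}$. Combine
this with \eqref{eq:lambda}. \qed

\section{Additional Details on the Counterexamples}\label{app:counter}

We specify each design as a linear map, whose coordinates are the inputs
$\varphi_n$. The \emph{residual} of $\Ts+M$ is $\|\Phi M-\eta\|_2$. In each example
we exhibit a feasible matrix with residual at most $\sqrt m/3$, so that $\Th$ obeys
the same bound. Inequalities involving the noise are asserted with probability
tending to one. They use only that a standard Gaussian vector in $\R^k$ has norm
$\sqrt k+O_P(1)$, where $O_P(1)$ means bounded in probability.

\subsection{Proof of Proposition~\ref{prop:trace}}

\textbf{The design.}
Here $E=[\,I_2\ \ 0\,]$. Let $F=[\,\diag(1,-1)\ \ 0\,]$. Write each matrix uniquely
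as $M=-aE/\sigma+tF+Z$ with $Z_{11}=Z_{22}=0$, identify $Z$ with the vector of its
other $2m+2$ entries, and set
\[
\Phi M=\big(t,\ \sqrt m\,(t-\beta a),\ \sqrt m\,Z\big),\qquad
\eta=(\eta_1,\eta_2,\xi).
\]
Since $r=d_1$, we have $P_\perp=0$ and $\mu=R=0$. The operator $G$ is the covariance
of $\Phi^{-1}\eta$, whose coordinates are $t=\eta_1$,
$a=(\eta_1-\eta_2/\sqrt m)/\beta$ and $Z=\xi/\sqrt m$. Hence
\[
\gamma^2=\Var(2a/\sigma)=\frac{4(1+1/m)}{\beta^2\sigma^2},\qquad
\tr G=\frac{\gamma^2}2+2+\frac{2m+2}m\le5,\qquad
g\ge\tfrac12\ip F{GF}=2.
\]
In particular $\gamma\sigma\ge2/\beta$ and $\chi\le2$.

\textbf{A feasible matrix.}
The matrix $\Theta'=\Ts+3\beta F$ has singular values $\sigma\pm3\beta\ge\sigma/2$.
It has the same nuclear norm, tangent space and matrix $E$ as $\Ts$. Let
$X=-3E/\sigma+\xi/\sqrt m$. Then $\ip EX=-6/\sigma$ and
$\|X\|_\fro^2=18/\sigma^2+\|\xi\|_2^2/m\le3$. Lemma~\ref{lem:curv}, applied at
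$\Theta'$, shows that $\Theta'+X\in\cK$. Its residual is
$\|(3\beta-\eta_1,\eta_2)\|_2\le\sqrt m/3$.

\textbf{The error.}
Now let $(a,t,Z)$ be the coordinates of $\Delta$, and let $Y$ consist of its last
$m$ columns. The noise in these $2m$ entries has norm $\sqrt{2m}+O_P(1)$, and
$\sqrt2-\frac13>1$. The residual bound therefore gives $\|Y\|_\fro\ge1$. It also
gives $|t-\beta a|\le\frac13+|\eta_2|/\sqrt m\le1$.

For each angle $\phi$, the matrix
$[\,\cos\phi\,I_2\ \ \sin\phi\,Y/\|Y\|_\fro\,]$ has operator norm at most one, so
its inner product with $\Th$ is at most $\|\Th\|_*\le2\sigma$. Maximizing over
$\phi$ gives
\[
(2\sigma-2a/\sigma)^2+\|Y\|_\fro^2\le4\sigma^2 .
\]
Thus $8a\ge\|Y\|_\fro^2\ge1$, and
$\|\Delta\|_\fro\ge t\ge\beta a-1\ge\beta/8-1$. \qed

\subsection{Proof of Proposition~\ref{prop:factor}}

\textbf{The design.}
Let $E$ have ones in its first $r$ diagonal positions and zeros elsewhere, and let
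$\Ts=\sigma E$ with any $\sigma\ge4\sqrt m$. The space $T^\perp$ consists of the
matrices supported on the last $m+1$ entries of the last row. Denote these by
$[q,w]$, with $q\in\R$ and $w\in\R^m$. Write each matrix uniquely as
$M=-aE/r+Z+[q,w]$ with $Z\in T\cap E^\perp$. Express $Z$ in an orthonormal basis,
and set
\[
\Phi M=\big(q/8,\ \beta(a-2q),\ w,\ \sqrt m\,Z\big),\qquad
\eta=(\eta_1,\eta_2,\xi,\xi').
\]
Then $G$ has eigenvalue $1/(r\beta^2)$ along $E$, and eigenvalue $1/m$ on
$T\cap E^\perp$, a space of dimension $O(m)$. So for large $m$,
\[
g=\frac1{r\beta^2},\qquad\gamma=\frac1\beta,\qquad\tr G=O(1).
\]
The range of $A$ is spanned by the second coordinate and the last block. That of
$B$ is spanned by $(1/8,-2\beta,0,0)$ and the third block. Therefore
$(1-\mu^2)^{-1}=1+256\beta^2$, which gives the stated value of $\chi$, and
$b=\sqrt{4\beta^2+1/64}\le3\beta$. Condition \eqref{eq:signal} holds for large $m$,
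as its right side is bounded. The right side of \eqref{eq:printed} is at most
\begin{equation}\label{eq:small}
\frac{12\sqrt m}{r\beta}+O(\sqrt{\log m}).
\end{equation}

\textbf{A feasible matrix.}
Take $a=4\sqrt m$, $q=2\sqrt m$, $w=\xi$ and $Z=\xi'/\sqrt m$. Then
$\|Z\|_*\le\sqrt{r+1}\,\|Z\|_\fro=O_P(1)$, and so
\[
\|\Ts+M\|_*\le r\sigma-a+q+\|\xi\|_2+\|Z\|_*=r\sigma-\sqrt m+O_P(1)\le\|\Ts\|_*.
\]
The residual is $\|(\sqrt m/4-\eta_1,\eta_2)\|_2\le\sqrt m/3$.

\textbf{The error.}
By the residual bound, the $w$-component of $\Delta$ has norm at least
$\|\xi\|_2-\sqrt m/3\ge\sqrt m/2$. For large $m$, this exceeds $r\beta/25$ times
\eqref{eq:small}. \qed

\end{document}
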